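\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{A Short Proof of Convergence for\\ Markov Interacting Importance Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Mendes, Scharth and Kohn for the Markov interacting importance sampler. The proof rests on one inequality: Dobrushin's contraction estimate, with an error term that Fatou's lemma controls. Ergodicity and uniform ergodicity both follow from it, the latter with an explicit rate. We use no irreducibility or recurrence theory, coupling, or truncation of densities. Convergence holds from every starting point in the setting in which the sampler was introduced, and in all its original examples. For arbitrary reversible kernels it holds from almost every starting point, and an example shows that the exceptional set cannot then be removed.

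\medskip
\noindent{\small\emph{Keywords}: Dobrushin coefficient; Ergodicity; Importance sampling; MCMC; Total variation.}
\end{abstract}

\section{Introduction}

This paper gives a short proof of the convergence theorem for the \emph{Markov interacting importance sampler} (MIIS) of \citet{msk}, henceforth MSK. The sampler places the current state among $N$ possibly dependent particles and selects the next state by importance weights. Theorem~5 of MSK states that the resulting chain is ergodic when the weights are bounded and enough pairs of particles satisfy a positivity condition, and that it is uniformly ergodic under a further lower bound. Their proof iterates a lower bound on the transition kernel, shows that the iterates are positive from the second onward, and then calls on the theory of irreducible chains in \citet{tierney}.

We work with a single transition instead. Any two states can pass to a common particle index, so their transition probabilities overlap. Write $P$ for the kernel, $\nu$ for the target, and $a_t$ for the total variation distance to $\nu$ after $t$ steps from a state $u$. Let $b_\varepsilon(v)$ be the $\nu$-probability of the states whose overlap with $v$ is below $\varepsilon$. The Jordan decomposition gives
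\begin{equation}\label{eq:key}
a_t\,a_{t+1}\le(1-\varepsilon)\,a_t^2+\varepsilon\,P^tb_\varepsilon(u).
\end{equation}
If the overlap is at least $\varepsilon$ everywhere, the last term vanishes and convergence is geometric. In general, \eqref{eq:key} gives $\lim_t a_t^2\le\liminf_tP^tb_\varepsilon(u)$. By Fatou's lemma the $\nu$-mean of the right side is at most $\int b_\varepsilon\,\dd\nu$, which tends to zero with $\varepsilon$. This is the whole argument for almost every $u$.

The remaining starting points need some care. MSK treat them by asserting that the transition probabilities are absolutely continuous with respect to the target. For a continuous target this fails in their examples, because the current particle can be selected again. We show that it suffices to wait for the first move of the chain. This proves their theorem for the kernels they name (kernels with densities, the identity, and Metropolis--Hastings kernels). We also show that the claim about every starting point is false if arbitrary reversible kernels are admitted.

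The closest self-contained arguments that we know are those of \citet{ks} and \citet{forre}. Theorem~2 of \citet{ks} already says, on countably generated spaces with measurable diagonal, that overlap implies convergence from almost every point. Its proof constructs a measurable coupling and establishes recurrence by martingale convergence and Birkhoff's theorem. \citet{forre} avoids coupling and, like us, uses the Jordan decomposition in the manner of \citet{dobrushin}. He starts from a positive minorant density for an iterate of the kernel and derives a uniform overlap for laws bounded by a multiple of the target. He then proves convergence for those laws by contradiction, and reaches other laws through the Lebesgue decomposition and truncation. Inequality \eqref{eq:key} removes these stages. It needs only that the \emph{negative} part of $P^t(u,\cdot)-\nu$ is bounded by $\nu$. That is always true, so the inequality applies directly to a chain started at a point.

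The other ingredients are known. The invariance calculation and the one-step lower bound are due to MSK, and we prove them again. Setting aside the pairs with small overlap is familiar from weak Poincar\'e inequalities \citep{alpw}. Waiting for the first move is the standard way to prove Harris recurrence of Metropolis--Hastings chains \citep{tierney,rr}. Our contribution is the use of \eqref{eq:key} and Fatou's lemma in place of the general convergence theory. No result of these papers is assumed below.

We illustrate the theorem on the three examples in Section~3 of MSK. For the first of them, \citet{alv} give sharper rates. The separate theorem of MSK on the sampler within Gibbs is not considered here.

\section{Markov Interacting Importance Samplers}

\subsection{Notation and basic definitions}

The target $\pi$ has density $\pi(x)$ with respect to a $\sigma$-finite measure $\mu$ on a measurable space $A$. All functions and kernels are jointly measurable. For probability measures we write $\|\alpha-\beta\|:=\sup_B|\alpha(B)-\beta(B)|$. Fix $N\ge2$. The sampler has three components.

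The first is the density $\eta(\xi|y)$ of an auxiliary variable, with respect to a $\sigma$-finite measure $\dd\xi$. MSK take $\xi\in A$. We allow any space, so that a one-point space with $\eta\equiv1$ describes a sampler without an auxiliary variable. Put $\pi_\xi(\dd x):=\eta(\xi|x)\,\pi(\dd x)$.

The second is a Markov kernel $T(y,\dd x;\xi)$ on $A$ that satisfies
\begin{equation}\label{eq:rev}
\pi_\xi(\dd y)\,T(y,\dd x;\xi)=\pi_\xi(\dd x)\,T(x,\dd y;\xi).
\end{equation}

The third is a joint proposal $\mathbf q(\dd x_{1:N}|\xi)$, with marginal densities $q_l(x|\xi)$ and conditional distributions $\mathbf q_{\setminus l}(\dd x_{\setminus l}|x_l,\xi)$ for the particles other than the $l$th. The weights are
\[
w_l(x;\xi):=\frac{\pi(x)\,\eta(\xi|x)}{q_l(x|\xi)},\qquad 0/0:=0 .
\]

\subsection{The algorithm}

The chain lives on $E:=A\times\{1,\dots,N\}$. Its target $\nu$ is the product of $\pi$ and the uniform distribution on the indices.

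\begin{algorithm}[MIIS]\label{alg}
From the state $u=(y,l)$:
\begin{enumerate}
\item Draw $\xi\sim\eta(\cdot|y)$ and $X_l\sim T(y,\cdot\,;\xi)$.
\item Draw the other particles from $\mathbf q_{\setminus l}(\cdot|X_l,\xi)$.
\item Select $K=k$ with probability $W_k:=w_k(X_k;\xi)/\sum_iw_i(X_i;\xi)$.
\item Draw $Z\sim T(X_K,\cdot\,;\xi)$ and move to $(Z,K)$.
\end{enumerate}
\end{algorithm}

MSK leave the step undefined when all the weights vanish. We then let the chain stay at $u$. An iteration uses only the current state, so the states form a Markov chain, whose kernel we call $P$.

\begin{definition}\label{def:reg}
The sampler is \emph{regular} if, given $\xi$ and $X_l$, each other particle has a $\mu$-density, and
\[
T(y,\dd x;\xi)=\tau(y,x;\xi)\,\mu(\dd x)+\rho(y;\xi)\,\delta_y(\dd x),
\]
where $\pi(y)\eta(\xi|y)\tau(y,x;\xi)=\pi(x)\eta(\xi|x)\tau(x,y;\xi)$ for all $x,y,\xi$.
\end{definition}

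This is the setting of Section~2.2 of MSK, written with measures. There $\mathbf q$ has a joint density, and $T$ has a density satisfying detailed balance, is the identity, or is a Metropolis--Hastings kernel.

\section{Examples}\label{s:ex}

In the three examples of MSK, $T$ is the identity.

\emph{Simple importance sampling} has independent particles and no auxiliary variable.

\emph{Antithetic sampling} has no auxiliary variable either. The particles form $N/2$ independent pairs, and each member of a pair determines the other. This sampler need not be regular.

\emph{Random walk importance sampling} on $\mathbb R^d$ uses a positive symmetric density $\phi$. Here $\eta(\xi|y)=\phi(\xi-y)$, and given $\xi$ the particles are independent with density $\phi(x-\xi)$. The weights are $w_l(x;\xi)=\pi(x)$.

\section{Theory}

\subsection{Convergence of the MIIS chain}

For $j\ne l$, let $r_{l,j}(x,x';\xi)$ be the joint proposal density of the $l$th and $j$th particles divided by the product of their marginal densities. We use only the following property: given $\xi$ and $X_l=x$, the law of $X_j$ dominates
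\[
r_{l,j}(x,x';\xi)\,q_j(x'|\xi)\,\mu(\dd x').
\]
In particular, that law may have a singular part. Following MSK, set
\[
S_{l,j}(\xi,y,z):=\iint r_{l,j}(x,x';\xi)\,T(y,\dd x;\xi)\,T(z,\dd x';\xi).
\]

\begin{assumption}\label{a}
\begin{enumerate}
\item[(i)] There is a finite $C>0$ with $\pi(x)\eta(\xi|x)\le C\,q_l(x|\xi)$ for all $l,x,\xi$.
\item[(ii)] There are sets $\J_l\subseteq\{1,\dots,N\}\setminus\{l\}$, any two of which intersect, and functions $h_{l,j}$ such that
\[
\int S_{l,j}(\xi,y,z)\,\eta(\xi|y)\,\eta(\xi|z)\,\dd\xi\ \ge\ h_{l,j}(y,z)>0
\qquad\text{for all } j\in\J_l,\ y,z\in A.
\]
\end{enumerate}
\end{assumption}

Assumption~1 of MSK implies this one. They also ask that $h_{j,l}>0$ for $j\in\J_l$, which we do not need. Each $\J_l$ is nonempty because $N\ge2$.

\begin{theorem}\label{thm}
Under Assumption~\ref{a}, the distribution $\nu$ is invariant for $P$, and the following hold.
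\begin{enumerate}
\item[(i)] For a regular sampler,
\[
\lim_{t\to\infty}\|P^t(u,\cdot)-\nu\|=0\qquad\text{for every }u\in E.
\]
For any sampler, the same limit holds for $\nu$-almost every $u$.
\item[(ii)] Suppose also that $h_{l,j}(y,z)\ge\underline h_{l,j}(z)>0$ for all $j\in\J_l$ and $y,z\in A$. Then, for any sampler,
\[
\|P^t(u,\cdot)-\nu\|\le(1-\varepsilon_0)^t\qquad\text{for every }u\in E\text{ and }t\ge1,
\]
where
\[
\varepsilon_0:=\frac1{CN}\min_{l,l'}\sum_{j\in\J_l\cap\J_{l'}}\int\min\{\underline h_{l,j},\underline h_{l',j}\}\,\dd\pi>0 .
\]
\end{enumerate}
\end{theorem}

The appendix contains the complete proof. It also identifies the exceptional points of a sampler that is not regular: convergence fails from $u$ exactly when $P^t(u,D)\not\to0$ for some $\nu$-null set $D$.

\subsection{Convergence of the examples}

\begin{corollary}
Let Assumption~\ref{a}(i) hold. The simple importance sampler with $N\ge3$ is uniformly ergodic with $\varepsilon_0=(N-2)/(CN)$. The antithetic sampler with $N\ge6$ is uniformly ergodic with $\varepsilon_0=(N-4)/(CN)$. The random walk sampler with $N\ge3$ converges from every starting point.
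\end{corollary}

To see this, let $\J_l$ consist of all indices other than $l$ and, in the antithetic case, its partner. Then $r_{l,j}=S_{l,j}=1$ for $j\in\J_l$. In the first two examples, part~(ii) applies with $h_{l,j}=\underline h_{l,j}=1$. The third example is regular, and part~(i) applies with $h_{l,j}(y,z)=\int\phi(\xi-y)\phi(\xi-z)\,\dd\xi$.

\subsection{Arbitrary reversible kernels}

Identity \eqref{eq:rev} says nothing about $T$ on a null set. For this reason, ``almost every'' cannot be improved in the second sentence of Theorem~\ref{thm}(i).

Take the random walk sampler on $\mathbb R$ with $N=3$, and let both $\phi$ and $\pi$ be the standard normal density. Alter $T$ on a countable set, so that it sends $n$ to $1/n$ and $1/n$ to $n+1$ for each integer $n\ge2$. Identity \eqref{eq:rev} still holds. So does Assumption~1 of MSK, since the weights are bounded and $S_{l,j}=1$ for $j\ne l$.

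From the state $(n,l)$, the particle $X_l=1/n$ has weight at least $\phi(1)$. Each of the other two particles is normal with mean $n$ and variance $2$. One of them is therefore selected with probability at most
\[
\frac{2\,(\phi*\phi*\phi)(n)}{\phi(1)}\le2e^{-n^2/6}.
\]
Otherwise the chain moves to $(n+1,l)$. Since $\sum_{n\ge4}2e^{-n^2/6}<1/2$, the chain started at $(4,l)$ stays on the integers forever with probability above $1/2$. Its distance from $\nu$ exceeds $1/2$ at all times.

\appendix
\section{Proofs}

\subsection{One transition of the sampler}

\begin{lemma}\label{l:one}
Under Assumption~\ref{a}, we have $\nu P=\nu$ and
\begin{equation}\label{eq:lower}
P\big((y,l),B\times\{j\}\big)\ge\frac1{CN}\int_Bh_{l,j}(y,z)\,\pi(\dd z)\qquad\text{for }j\in\J_l .
\end{equation}
\end{lemma}

\begin{proof}
Assumption~\ref{a}(i) gives $w_l\le C$ and $\pi_\xi(\dd x)=w_l(x;\xi)q_l(x|\xi)\mu(\dd x)$. Draw $(y,l)$ from $\nu$. By \eqref{eq:rev}, the joint law of $(y,l,\xi,X_{1:N})$ is
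\[
\frac{\dd\xi}{N}\,\pi_\xi(\dd y)\,T(y,\dd x_l;\xi)\,\mathbf q_{\setminus l}(\dd x_{\setminus l}|x_l,\xi)
=\frac{\dd\xi}{N}\,\mathbf q(\dd x_{1:N}|\xi)\,w_l(x_l;\xi)\,T(x_l,\dd y;\xi).
\]
Thus the weights almost surely do not all vanish, and given $(\xi,X_{1:N})$ the old state has law $W_l\,T(X_l,\dd y;\xi)$. Steps 3 and 4 draw the new state from this same law, so $\nu P=\nu$.

The weights sum to at most $CN$, so the left side of \eqref{eq:lower} is at least
\[
(CN)^{-1}\,\E\big[w_j(X_j;\xi)\,T(X_j,B;\xi)\big].
\]
Given $\xi$ and $X_l=x$, the expectation is at least
\[
\int r_{l,j}(x,x';\xi)\,T(x',B;\xi)\,\pi_\xi(\dd x')
=\int_B\pi(\dd z)\,\eta(\xi|z)\int r_{l,j}(x,x';\xi)\,T(z,\dd x';\xi),
\]
again by \eqref{eq:rev}. Average over $x\sim T(y,\cdot\,;\xi)$ and $\xi\sim\eta(\cdot|y)$, and apply Assumption~\ref{a}(ii).
\end{proof}

\subsection{Convergence of MIIS}

The next lemma concerns an arbitrary Markov kernel on an arbitrary measurable space.

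\begin{lemma}\label{l:two}
Let $P$ have an invariant probability measure $\nu$. Suppose that
\[
\|P(v,\cdot)-P(v',\cdot)\|\le1-c(v,v')\qquad\text{for all }v,v',
\]
where $c$ is measurable and strictly positive.
\begin{enumerate}
\item[(i)] If $c\ge\varepsilon>0$, then $\|P^t(u,\cdot)-\nu\|\le(1-\varepsilon)^t$ for all $u$ and $t\ge1$.
\item[(ii)] There is a $\nu$-null set $D$ such that $\|P^t(u,\cdot)-\nu\|\to0$ for all $u\notin D$.
\item[(iii)] For every $u$, $\ \lim_t\|P^t(u,\cdot)-\nu\|=\lim_nP^n(u,D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$ and put $a_t:=\|P^t(u,\cdot)-\nu\|$. Applying $P$ does not increase total variation distance, so $a_t$ decreases to a limit $a(u)$. For $0<\varepsilon\le1$, let $b_\varepsilon(v):=\nu\{v':c(v,v')<\varepsilon\}$.

Let $\sigma^+-\sigma^-$ be the Jordan decomposition of $P^t(u,\cdot)-\nu$. Both parts have mass $a_t$, and
\[
\sigma^+\le P^t(u,\cdot),\qquad\sigma^-\le\nu .
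\]
Since $\nu P=\nu$, every measurable set $B$ satisfies
\begin{align*}
a_t\big[P^{t+1}(u,B)-\nu(B)\big]
&=\iint\big[P(v,B)-P(v',B)\big]\,\sigma^+(\dd v)\,\sigma^-(\dd v')\\
&\le\iint\big[1-\varepsilon+\varepsilon\,I\{c(v,v')<\varepsilon\}\big]\,\sigma^+(\dd v)\,\sigma^-(\dd v')\\
&\le(1-\varepsilon)\,a_t^2+\varepsilon\,P^tb_\varepsilon(u).
\end{align*}
Taking the supremum over $B$ gives \eqref{eq:key}.

Part (i): Here $b_\varepsilon=0$, so $a_{t+1}\le(1-\varepsilon)a_t$.

Part (ii): Letting $t\to\infty$ in \eqref{eq:key} gives
\[
a(u)^2\le L(u):=\inf_{k\ge1}\,\liminf_{t\to\infty}P^tb_{1/k}(u).
\]
By Fatou's lemma and invariance, for every $k$,
\[
\int L\,\dd\nu\le\int b_{1/k}\,\dd\nu=(\nu\otimes\nu)\{c<1/k\}.
\]
The right side tends to $0$ because $c>0$. Take $D:=\{L>0\}$.

Part (iii): Fix $n$, and choose sets $B_t$ that attain the distance $a_{n+t}$, so that
\[
a_{n+t}=\int\big[P^t(v,B_t)-\nu(B_t)\big]\,P^n(u,\dd v).
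\]
(Choosing the sets first avoids measurability questions, as in Remark~5.7 of \citealp{ss}.) The integrand is bounded by $1$ and tends to $0$ off $D$. Hence $a(u)\le P^n(u,D)$. Also $P^n(u,D)\le a_n$, since $\nu(D)=0$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Lemma~\ref{l:one} gives invariance. By \eqref{eq:lower}, the transition probabilities from $(y,l)$ and $(y',l')$ dominate a common measure of mass
\[
c\big((y,l),(y',l')\big):=\frac1{CN}\sum_{j\in\J_l\cap\J_{l'}}\int\min\{h_{l,j}(y,z),h_{l',j}(y',z)\}\,\pi(\dd z)>0 .
\]
Their distance is therefore at most $1-c$, and Lemma~\ref{l:two} applies. Under the hypothesis of part~(ii) we have $c\ge\varepsilon_0$, so Lemma~\ref{l:two}(i) proves that part. Lemma~\ref{l:two}(ii) proves the almost everywhere statement in part~(i).

Now let the sampler be regular, and fix $u=(y,l)$. Each use of $T$ either holds its input or draws from a $\mu$-density. Call an iteration \emph{idle} if all the weights vanish, or if $K=l$ and both uses of $T$ hold. An idle iteration returns $u$. Its probability $p$ is less than $1$, because by \eqref{eq:lower} the index can change.

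In any other iteration, $Z$ is one of the finitely many points drawn from $\mu$-densities during that iteration. Moreover $\pi(Z)>0$ almost surely. Indeed, the selected particle has $\pi(X_K)\eta(\xi|X_K)>0$, and detailed balance then forces $\tau(X_K,z;\xi)=0$ wherever $\pi(z)=0$. A $\pi$-null set meets $\{\pi>0\}$ in a $\mu$-null set, so
\[
P(u,\cdot)=p\,\delta_u+\gamma\qquad\text{with }\gamma\ll\nu .
\]
Invariance gives $\nu P^{n-1}(D)=0$, and hence $\gamma P^{n-1}(D)=0$. It follows that
\[
P^n(u,D)=p\,P^{n-1}(u,D)\le p^n\to0 ,
\]
and Lemma~\ref{l:two}(iii) completes the proof.
\end{proof}

\end{document}
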